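# Matching Posterior Rate Bounds, up to Logarithms, for Gaussian Location Mixtures in Poisson Regression and Density Estimation

Claude

*Autonomous unpublished manuscript*

**Summary**

We determine, up to logarithmic factors, the Hellinger rate of posterior convergence at an individual true function, when the prior is a gamma or Dirichlet process mixture of Gaussian kernels with one common bandwidth. The result covers Poisson regression with uniform covariates on a torus and any bounded nonzero mean function. It also covers estimation of any density on $\mathbb R^d$ that lies in some $L_p$, $p>1$, and has a finite moment of some positive order. Neither smoothness nor a bound away from zero is assumed. The rate is given by an explicit formula, in which the usual positivity assumption is replaced by the mass of the region where the true function halves over a short distance. The upper bound needs tail conditions on the bandwidth prior and the base measure. The lower bound, which concerns rates slower than $n^{-1/2}$, holds for every bandwidth prior.

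*Key words:* Bayesian; nonparametric Poisson regression; Dirichlet process mixture; gamma random field; posterior convergence rate; lower bound.

## 1 Introduction

Pillai, Wolpert & Clyde (2007) studied posterior consistency in Poisson regression for Hölder mean functions bounded below by some $\gamma>0$. They closed by asking for convergence rates, and by arguing that the bound $\gamma$ is more than a technical device. Later rate theorems for Poisson data, such as those of Shen & Ghosal (2015), keep such a bound; see also Dolmeta & Giordano (2025, Remark 2.5). A standard prior for a Poisson mean is a kernel mixture over a gamma random measure (Wolpert & Ickstadt, 1998), and its normalization is the Dirichlet process mixture (Lo, 1984). Upper bounds on rates for Gaussian location mixtures were obtained by Ghosal & van der Vaart (2001, 2007), Kruijer et al. (2010), Shen et al. (2013) and Scricciolo (2014). Unless the truth is itself a mixture, they assume smoothness, light tails, and control of the derivatives relative to the density. Naulet & Rousseau (2017) give upper bounds for signed mixtures in regression with heavy-tailed covariates. Castillo (2008) proved lower bounds for Gaussian process priors. For location mixtures we know of no published necessary and sufficient condition for a given polynomial rate.

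Here we give one formula that bounds the rate from both sides, up to logarithms, in Poisson regression on a torus and in density estimation. Its three terms measure roughness, proximity to zeros, and the number of occupied cells. It settles both closing questions of Pillai et al. for these priors: a single double zero of an analytic function of one variable slows the rate from nearly $n^{-1/2}$ to $n^{-3/8}$. The main step is a two-sided description of the distance from an arbitrary nonnegative integrable function to the Gaussian mixtures of a given bandwidth. Gamma conjugacy then shows that narrow kernels force the posterior to spread out, and a truncation of the likelihood ratio removes all Kullback–Leibler conditions from the upper bound.

## 2 Main Result

Fix $d\in\mathbb N$ and a constant $B\ge2$, as large as desired. We consider two models for i.i.d. data $\mathcal D_n=\{(X_i,Y_i)\}_{i\le n}$, with true parameter $\theta_0$.

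**(P) Poisson regression.** Here $\mathcal X=\mathbb R^d/\mathbb Z^d$, $X_i$ is uniform on $\mathcal X$, and $Y_i\mid X_i\sim\mathsf{Po}(\theta(X_i))$. We assume $0\le\theta_0\le B$ and $\int\theta_0\ge1/B$.

**(D) Density estimation.** Here $\mathcal X=\mathbb R^d$, $X_i$ has density $\theta$, and $Y_i\equiv1$. We assume $\int\theta_0^{1+1/B}\le B$ and $\int|x|^{1/B}\theta_0\le B$.

Set $H(f,g)\equiv\|\sqrt f-\sqrt g\|_2$, and let $\rho=\rho(\theta,\theta_0)$ be the Hellinger distance between the laws of one observation. In (D), $\rho=H(\theta,\theta_0)$. In (P),
$$\rho^2=2\int\big\{1-e^{-(\sqrt\theta-\sqrt{\theta_0})^2/2}\big\}\asymp\int(\sqrt\theta-\sqrt{\theta_0})^2\wedge1 .$$

Let $\phi_\sigma$ be the $\mathsf{No}(0,\sigma^2I_d)$ density. On the torus, convolutions act on periodic extensions. Let $\nu$ be a measure on $\mathcal X$ with a positive density $\nu'$ and $\nu(\mathcal X)\le B$. Let $\Gamma$ be a gamma random measure with shape $\nu$ and unit rate, and let $\sigma>0$ be independent of $\Gamma$. The prior $\Pi$ is given by
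$$\theta=\phi_\sigma*\Gamma\ \text{ in (P)},\qquad\theta=\phi_\sigma*\Gamma/\Gamma(\mathcal X)\ \text{ in (D)}.$$
The second of these is the Dirichlet process location mixture. For the upper bound we use two conditions.

**(A1)** The density of $\sigma$ at $s\in(0,1]$ is at least $B^{-1}\exp(-Bs^{-d})$, and $\Pi(\sigma\le s)\le B\exp(-s^{-1/B})$.

**(A2)** In (P), $\nu'\ge1/B$. In (D), either $\nu'(x)\ge B^{-1}(1+|x|)^{-B}$, or else $\nu'(x)\ge B^{-1}\exp(-|x|^B)$ and $\int\exp(|x|^{1/B})\theta_0\le B$.

For example, $\sigma^{-d}$ may have a gamma distribution, and $\nu$ may be Gaussian if $\theta_0$ has light tails.

Let $P_h$ be the orthogonal projection of $L_2(\mathcal X)$ onto the angular frequencies $|\xi|\le1/h$. For integrable $f\ge0$ define
$$S_f(h)\equiv\|\sqrt f-P_h\sqrt f\|_2^2,\qquad Z_f(h)\equiv\sup_{|u|\le h}\int f(x)\,\mathbf 1\{f(x+u)<f(x)/2\}\,dx .$$
Both are nondecreasing in $h$ and tend to zero as $h\to0$. Set $A_f\equiv S_f+Z_f$, and drop the subscript when $f=\theta_0$.

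For $h\in2^{\mathbb Z}$ let $Q$ range over the dyadic cubes of side $h$; on the torus there is a single cube when $h\ge1$. Write $\mu_Q\equiv\int_Q\theta_0$ and define
$$V_n(h)\equiv\sum_Q\Big(\mu_Q\wedge\frac1n\Big),\qquad\epsilon_n^2\equiv\inf_{h\in2^{\mathbb Z}}\big\{S(h)+Z(h)+V_n(h)\big\}.\tag{1}$$

**Theorem 2.1.** *There is a constant $\kappa=\kappa(d,B)$ such that the following hold in both models, uniformly in $\theta_0$.*

*(a) For every prior distribution of $\sigma$, even one that depends on $n$,*
$$\mathbb E_{\theta_0}\Pi\big(\rho+n^{-1/2}<\epsilon_n(\log n)^{-\kappa}\,\big|\,\mathcal D_n\big)\to0 .$$

*(b) Under (A1) and (A2),*
$$\mathbb E_{\theta_0}\Pi\big(\rho>\epsilon_n(\log n)^{\kappa}\,\big|\,\mathcal D_n\big)\to0 .$$

*Proof.* Throughout, $n$ is large and $c,C$ are positive constants depending only on $d$ and $B$. The letter $L$ denotes a factor $(\log n)^C$. These quantities may change from line to line, but they never depend on $\kappa$. We write $\zeta$ for a standard normal vector in $\mathbb R^d$. Except in Lemma 2.2 and its proof, $t\equiv\lceil10\log n\rceil$.

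We record three elementary facts. First,
$$1/n\le V_n(h)\le V_n(h/2)\le2^dV_n(h),\qquad\epsilon_n^2\le\int\theta_0 .\tag{2}$$
Second,
$$V_n(h)\le\tfrac12\int\theta_0\quad\Longrightarrow\quad h^{-d}\le CnV_n(h).\tag{3}$$
Indeed, there are at most $nV_n(h)$ cubes with $\mu_Q\ge1/n$. Under the premise they carry at least half of the mass, so by Hölder's inequality their total volume is at least $c$.

Third, in (D) Markov's inequality gives a centered ball $\mathbb B$, of radius between $1$ and $n^C$, with $\int_{\mathbb B^c}\theta_0\le n^{-2}$. Under the second alternative of (A2) the radius can be taken to be at most $L$. In (P) we set $\mathbb B\equiv\mathcal X$.

The argument rests on two lemmas, both proved in the Appendix.

**Lemma 2.2.** *There is a constant $C_0=C_0(d)\ge2$ such that, for every integrable $f\ge0$ on $\mathcal X$, every $h>0$ and every integer $t\ge1$:*

*(i) if $\sigma\ge C_0t^3h$, then every finite positive measure $G$ satisfies*
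$$A_f(h)\le C\,H^2(\phi_\sigma*G,f)+C\,G(\mathcal X)e^{-t};$$

*(ii) if $\sigma\le h/(C_0t^{d+2})$, then some finite positive measure $G$ satisfies*
$$H^2(\phi_\sigma*G,f)\le C\,A_f(h)+Ce^{-t}\int f .$$

**Lemma 2.3.** *Uniformly over $\theta_0$, the law of $\sigma$, and dyadic $h$ with $h^{-d}\le n^2$ and $nV_n(h)\ge(\log n)^{d+2}$,*
$$\mathbb E_{\theta_0}\Pi\big(\sigma\le h/t,\ \rho^2\le cV_n(h)(\log n)^{-d}\,\big|\,\mathcal D_n\big)\to0 .$$

### 2.1 The lower bound

Take $\kappa\ge4d+1$. The event in (a) is empty unless $n\epsilon_n^2>(\log n)^{2\kappa}$, so assume this inequality.

By (2) and (3), $V_n(h)>\epsilon_n^2/2$ for small $h$. Also $\limsup_{h\to\infty}V_n(h)\le2^d/n$. Hence some dyadic $h$ satisfies $V_n(h)<\epsilon_n^2/2\le V_n(h/2)$. For this $h$,
$$A(h)>\epsilon_n^2/2,\qquad V_n(h)\ge c\epsilon_n^2,\qquad h^{-d}\le Cn .$$
Let $\lambda$ be the power of two in $[C_0t^3,2C_0t^3)$, and set $\sigma_1\equiv\lambda h$.

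*Narrow kernels.* By (2), $V_n(\lambda^2h)\ge c\epsilon_n^2(\log n)^{-6d}$. Lemma 2.3 therefore applies at side $\lambda^2h$, and the event
$$\{\sigma\le\sigma_1,\ \rho^2\le c\epsilon_n^2(\log n)^{-7d}\}$$
has vanishing expected posterior probability. In (P), the inequality $nV_n(\lambda^2h)>1$ also shows that $\sigma_1<1$.

*Wide kernels.* If $\sigma>\sigma_1$, then $\theta=\phi_{\sigma_1}*G$ for a positive measure $G$ of mass $\int\theta$. In (D), Lemma 2.2(i) gives $\rho^2\ge c\epsilon_n^2$.

In (P) we must allow for the truncation in $\rho$. We may assume $G(\mathcal X)\le n^2$, by (10) in the Appendix. Call a cube $Q$ of side $\sigma_1$ heavy if $G(Q)>M\sigma_1^d$, where the constant $M$ is so large that $\theta\ge(\sqrt B+1)^2$ on every heavy cube. The heavy cubes then have total volume at most $C\rho^2$. Their $t\sigma_1$-neighborhood $U$ has volume at most $Ct^d\rho^2$.

Let $\theta'$ be the mixture obtained by deleting the heavy cubes from $G$. Then $\theta'\le C$, and $\int_{U^c}(\theta-\theta')\le n^2\,\mathbb P(|\zeta|\ge t)\le n^{-2}$. Thus
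$$H^2(\theta',\theta_0)\le C\int(\sqrt{\theta'}-\sqrt{\theta_0})^2\wedge1\le Ct^d\rho^2+Cn^{-2}.$$
Lemma 2.2(i), applied to $\theta'$, gives $\rho^2\ge c\epsilon_n^2t^{-d}$. This proves (a).

### 2.2 Prior probability near the truth

For (b) we may assume $\epsilon_n(\log n)^\kappa<2$. We take $\kappa$ large enough that each quantity $L\epsilon_n^2$ below is small.

Choose a dyadic $h$ with $A(h)+V_n(h)\le2\epsilon_n^2$. In (D) necessarily $h\le C$, because $\|P_h\sqrt{\theta_0}\|_\infty\le Ch^{-d/2}$ while a ball of radius $C$ carries half of the mass. In both models we may therefore replace $h$ by $h\wedge1$, at the cost of a constant factor.

Let $\sigma_*$ be the largest dyadic number allowed in Lemma 2.2(ii), and let $G$ be the measure given there. By (2) and (3),
$$H^2(\phi_{\sigma_*}*G,\theta_0)\le C\epsilon_n^2,\qquad V_n(\sigma_*)\le L\epsilon_n^2,\qquad\sigma_*^{-d}\le Ln\epsilon_n^2 .$$

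*A finite mixture.* For cubes of side $\sigma_*$,
$$G(Q)\le C\int_Q\phi_{\sigma_*}*G\le C\mu_Q+C\int_Q\big(\sqrt{\phi_{\sigma_*}*G}-\sqrt{\theta_0}\big)^2 .$$
Hence $\sum_Q(G(Q)\wedge n^{-1})\le L\epsilon_n^2$, and the cubes that miss $\mathbb B$ have total $G$-mass at most $C\epsilon_n^2$. Delete those cubes, and all cubes with $G(Q)<1/n$. This removes mass at most $L\epsilon_n^2$ and leaves at most $Ln\epsilon_n^2$ cubes.

We now match moments, as in Ghosal & van der Vaart (2001). On each remaining cube, Carathéodory's theorem lets us replace $G$ by at most $t^d+1$ atoms with the same moments of degree less than $t$. A directional derivative of order $t$ of $\phi_1$ has $L_1$ norm at most $\sqrt{t!}$. By Taylor's formula the mixture changes in $L_1$ by at most $Cd^{t/2}/\sqrt{t!}\le n^{-2}$.

In (D) we also normalize the mixture, which at most doubles its $H$-distance from $\theta_0$. Since $H^2$ is bounded by the $L_1$ distance, we obtain $\theta_*=\phi_{\sigma_*}*G_*$ with
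$$H^2(\theta_*,\theta_0)\le L\epsilon_n^2.\tag{4}$$
Here $G_*$ has mass at most $C$, and it has at most $Ln\epsilon_n^2$ atoms, all within distance $\sqrt d$ of $\mathbb B$.

*Truncation.* Let $\mathcal G\equiv\{\theta_*\ge\theta_0/4\}$, so that $\int_{\mathcal G^c}\theta_0\le4H^2(\theta_*,\theta_0)$. Put $\chi=1$ in (P) and $\chi=0$ in (D). With probability tending to one,
$$X_i\in\mathbb B\ \text{ and }\ n^{-C}\le\theta_0(X_i)\le n^C\quad\text{whenever }Y_i>0,\tag{5}$$
$$\sum_iY_i\le2Bn,\qquad\sum_iY_i\mathbf 1_{\mathcal G^c}(X_i)\le Ln\epsilon_n^2,\tag{6}$$
$$\sum_i\Big\{Y_i\mathbf 1_{\mathcal G}\log\frac{\theta_0}{\theta_*}+\chi\,(\theta_*-\theta_0)\Big\}(X_i)\le Ln\epsilon_n^2.\tag{7}$$
Statement (5) follows from a union bound, using $\mathrm{vol}(\mathbb B)\le n^C$ and $\int\theta_0^{1+1/B}\le C$. Statement (6) follows from the inequalities of Chebyshev and Markov.

For (7), use
$$\log^2r+(r-1-\log r)\le C(\sqrt r-1)^2,\qquad r\ge1/4 .$$
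In (D) we have $\int_{\mathcal G}(\theta_0-\theta_*)\le0$, so each summand has mean and variance at most $CH^2(\theta_*,\theta_0)$. In (P) each summand is at most
$$\big\{(Y_i-\theta_0)\mathbf 1_{\mathcal G}\log(\theta_0/\theta_*)+C(\sqrt{\theta_*}-\sqrt{\theta_0})^2\big\}(X_i),$$
whose first term is centered with variance at most $CH^2(\theta_*,\theta_0)$. In both cases (7) follows from (4) by the same two inequalities.

Fix data satisfying (5)–(7), and add a small atom at each poorly fitted observation:
$$G^\circ\equiv G_*+n^{-3}\sigma_*^d\sum_{i:\,Y_i>0,\ X_i\notin\mathcal G}\delta_{X_i},\qquad\theta^\circ\equiv\phi_{\sigma_*}*G^\circ .$$
Then $\theta_*\le\theta^\circ\le\theta_*+Cn^{-2}$, and $\theta^\circ(X_i)\ge n^{-C}$ whenever $Y_i>0$.

Let $\eta$ be a dyadic number of order $n^{-C}$, with $C$ large. Let $Q_1,\dots,Q_k$ be the cubes of side $\eta$ that contain atoms of $G^\circ$, so that $k\le Ln\epsilon_n^2$. Consider the event
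$$\sigma\in[\sigma_*,\sigma_*+\eta],\qquad0\le\Gamma(Q_j)-G^\circ(Q_j)\le\eta\ \ (j\le k),\qquad\Gamma\big(\mathcal X\setminus\textstyle\bigcup_jQ_j\big)\le\eta .$$
On this event $\|\phi_\sigma*\Gamma-\theta^\circ\|_\infty\le Ck\eta\sigma_*^{-d-1}$, and in (D) also $1\le\Gamma(\mathcal X)\le1+1/n$. So $\theta\le\theta_*+C/n$ everywhere, and $\theta(X_i)\ge(1-C/n)\theta^\circ(X_i)$ whenever $Y_i>0$. By (5)–(7), the likelihood ratio $\Lambda_n(\theta)$ of $\theta$ to $\theta_0$ is at least $\exp(-Ln\epsilon_n^2)$.

The variables $\Gamma(Q_j)$ are independent gamma variables, with shapes in $[e^{-L},B]$ by (A2). Each of the $k+1$ constraints on $\Gamma$ therefore has probability at least $e^{-L}$. By (A1), the constraint on $\sigma$ has probability at least $B^{-1}\eta\exp(-B\sigma_*^{-d})$. We conclude that, with probability tending to one,
$$\int\Lambda_n\,d\Pi\ge e^{-T_n},\qquad\text{where }\log n\le T_n\equiv Ln\epsilon_n^2\le n.\tag{8}$$

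### 2.3 Likelihood ratios far from the truth

This step is standard. It combines the sieve of Shen et al. (2013) with the bracketing argument of Wong & Shen (1995).

Set $J\equiv\lceil T_n\log n\rceil$. Let $\mathcal S$ be the event that $\sigma\ge n^{-2B}$, that $\Gamma(\mathcal X)\le n^2$, and that $J$ atoms carry all but a fraction $n^{-C_1}$ of $\Gamma$, where $C_1$ is a large constant. In the stick-breaking representation (Sethuraman, 1994), minus the logarithm of the mass left after $J$ sticks is a gamma variable with shape $J$ and rate $\nu(\mathcal X)$. Consequently
$$\Pi(\mathcal S^c)\le Be^{-n^2}+Ce^{-n^2/2}+(BC_1\log n)^J/J!\le e^{-3T_n}.$$
By Markov's inequality and (8), the posterior probability of $\mathcal S^c$ tends to zero.

Put $\tau\equiv n^{-3}/\mathrm{vol}(\mathbb B)$. The functions $\theta$ arising from $\mathcal S$ can be divided into $\exp(CJ\log n)$ classes, each of uniform diameter at most $\tau$ on $\mathbb B$. To see this, discard the remainder after $J$ atoms, replace $\sigma$ by $\sigma\wedge n^{C}$, and discard atoms farther than $n^{C+1}$ from $\mathbb B$. For large $C$ and $C_1$ these changes total at most $\tau/4$ on $\mathbb B$. The remaining $J(d+1)+1$ parameters have ranges and Lipschitz constants that are polynomial in $n$, and we round them to a grid.

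Let $\epsilon\equiv\epsilon_n(\log n)^\kappa$, and consider a class containing some $\theta'$ with $\rho(\theta',\theta_0)>\epsilon$. Write $p_\theta$ for the density of one observation. For $x\in\mathbb B$, every member of the class satisfies $p_\theta\le\bar p$, where
$$\bar p\equiv e^{-\theta'+\tau}(\theta'+\tau)^y/y!\ \text{ in (P)},\qquad\bar p\equiv(\theta'+\tau)\mathbf 1_{\mathbb B}\ \text{ in (D)}.$$
Since $\int(\bar p-p_{\theta'})_+\le Cn^{-3}$, we have $\int\sqrt{\bar p\,p_{\theta_0}}\le1-\epsilon^2/2+1/n$. Apply Markov's inequality to the square root of the likelihood ratio and sum over the classes:
$$\mathbb P_{\theta_0}\Big(\text{all }X_i\in\mathbb B,\ \sup_{\mathcal S\cap\{\rho>\epsilon\}}\Lambda_n>e^{-3T_n}\Big)\le\exp\big(CT_n\log^2n-n\epsilon^2/2\big).\tag{9}$$
For large $\kappa$ this tends to zero, and (8) and (9) give (b). ∎

**Corollary 2.4.** *Assume (A1) and (A2), and in (D) assume also $\int\exp(|x|^{1/B})\theta_0\le B$. Fix $\theta_0$ and $\beta>0$. The posterior converges in $\rho$ at rate $n^{-\beta/(2\beta+d)}(\log n)^a$ for some $a$ if and only if, for some $b$,*
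$$S(h)+Z(h)=O\big(h^{2\beta}\log^b(1/h)\big)\qquad(h\to0).$$

*Proof.* For $h\le1$, counting the cubes that meet $\mathbb B$ gives $V_n(h)\le Lh^{-d}/n$. Sufficiency follows from Theorem 2.1(b) with $h\asymp n^{-1/(2\beta+d)}$.

Conversely, Theorem 2.1(a) gives $\epsilon_n^2\le n^{-2\beta/(2\beta+d)}(\log n)^{a'}$ for some $a'$ and all large $n$. By (3), any $h$ attaining (1) within a factor of two is at least
$$h_n\equiv c\,n^{-1/(2\beta+d)}(\log n)^{-a'/d}.$$
Hence $A(h_n)\le2\epsilon_n^2$. Since $A$ is monotone and $h_{n+1}/h_n\to1$, the stated bound follows. ∎

**Remark 2.5.** Apart from logarithms, the condition on $S$ says that $\sqrt{\theta_0}$ lies in the Besov space $B^\beta_{2,\infty}$. The condition on $Z$ is what remains of a bound away from zero. If $\theta_0\in C^\alpha$ on the torus and $\theta_0\ge\gamma>0$, then $Z(h)=0$ for small $h$ and $S(h)=O(h^{2\alpha})$. The posterior then converges at rate $n^{-\alpha/(2\alpha+d)}$, up to logarithms, for every $\alpha>0$.

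## 3 Examples

Take $d=1$, and write $\approx$ for equality up to constants and powers of $\log n$. Constants in this section may depend on $m$.

**Lemma 3.1.** *The quantity in (1) has the following orders.*

*(i) In (P), if $\theta_0(x)=\gamma+\sin^2\pi x$, then uniformly in $0\le\gamma\le1$,*
$$\epsilon_n\approx n^{-3/8}\wedge n^{-1/2}\gamma^{-1/4}.$$

*(ii) In (D), if $\theta_0(x)\propto x^{2m}e^{-x^2/2}$ for an integer $m\ge1$, then $\epsilon_n\approx n^{-(2m+1)/(4m+4)}$.*

*(iii) In (D), if $\theta_0$ is the Student density with $m$ degrees of freedom, then $\epsilon_n\approx n^{-m/(2m+2)}$.*

*Proof.* In (i) and (ii), (3) and the count of cubes meeting $\mathbb B$ give $V_n(h)\approx1\wedge(nh)^{-1}$ for $h\le1$.

(i) The function $F=\sqrt{\theta_0}$ is $\pi$-Lipschitz, so $\theta_0$ can halve within distance $h$ only where $F\le11h$. Thus $Z(h)\le Ch^3$, and $Z(h)=0$ when $11h<\sqrt\gamma$. For $\sqrt\gamma\le h\le1/2$, taking $u=-h$ and $x\in[3h/4,h]$ gives $Z(h)\ge ch^3$.

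As a distribution $F''\ge-\pi^2$, so $F''$ is a measure of total variation at most $2\pi^2$. The Fourier coefficients of $F$ are therefore $O(k^{-2})$, and $S(h)\le Ch^3$. Moreover $F$ is bounded and analytic in a strip of width $c\sqrt\gamma$, so $S(h)\le C\exp(-c\sqrt\gamma/h)$.

The upper bound follows by taking $h\asymp n^{-1/4}$ or $h\asymp\sqrt\gamma/\log^2n$. The lower bound follows by treating $h\ge\sqrt\gamma$ and $h<\sqrt\gamma$ separately, or from $n\epsilon_n^2\ge1$ if $\gamma>1/4$.

(ii) Since $|(\log\theta_0)'|\le2m/|x|+|x|$, halving within a small distance $h$ requires $|x|\le Ch$ or $|x|\ge c/h$. It does occur on $[3h/4,h]$, so $Z(h)\asymp h^{2m+1}$. The Fourier transform of $|x|^me^{-x^2/4}$ is $O(|\xi|^{-m-1})$, so $S(h)\le Ch^{2m+1}$. Now balance $h^{2m+1}$ against $(nh)^{-1}$.

(iii) Here $\log\theta_0$ is Lipschitz, so $Z(h)=0$ for small $h$. The function $\sqrt{\theta_0}$ is analytic, and square integrable along horizontal lines, in a strip. Hence $S(h)\le Ce^{-c/h}$. It is not entire, so $S(1)>0$ and only $h<1$ matters in (1). By (2), $\epsilon_n^2\approx V_n(1)\asymp n^{-m/(m+1)}$. ∎

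**Remark 3.2.** Part (i) gives the cost of a small lower bound. It is a factor $\gamma^{-1/4}$, until $\gamma$ falls to $n^{-1/2}$.

The function $\sin^2\pi x$ lies in a $C^\alpha$ ball for every $\alpha$. The nonnegative members of such a ball have Hellinger entropy $O(\epsilon^{-2/\alpha})$, so they can be estimated at rate $n^{-\alpha/(2\alpha+2)}$ (Birgé, 1983). For $\alpha>3$ the mixture posterior is therefore suboptimal by a power of $n$, whatever the bandwidth prior.

In (ii) with $m=2$, the square root of the density is entire and $S$ is negligible, so the term $Z$ cannot be dropped from (1).

## 4 Discussion

Under (A1) and (A2), formula (1) gives the Hellinger rate of Gaussian location mixtures, up to logarithms, at every truth in the two models. It identifies three causes of slow convergence: a rough square root, mass near zeros, and mass spread over many cells. Each can dominate. At the Cauchy density, for instance, only the third matters, and a base measure with polynomial tails gives the rate $n^{-1/4}$.

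Zeros are costly because a positive mixture can resolve one only with narrow kernels. A common bandwidth then imposes narrow kernels everywhere, and every occupied cell contributes posterior variance.

We have not tried to find the best logarithmic factors. The lower bound concerns the posterior distribution in Hellinger distance, and we make no claim about the posterior mean or about sharp $L_1$ rates. In regression we have treated only uniform covariates on a torus.

## Appendix

**Proof of Lemma 2.2(i).** We may assume $G\ne0$. Write $p\equiv\phi_\sigma*G$, $|G|\equiv G(\mathcal X)$ and $\Delta\equiv|\sqrt p-\sqrt f|$.

Let $X=W+\sigma\zeta$, reduced modulo $\mathbb Z^d$ on the torus, where $W\sim G/|G|$ is independent of $\zeta$. Then $X$ has density $p/|G|$. With $\mathrm{He}_b$ the Hermite polynomial of degree $b$,
$$\partial_j^bp(x)/p(x)=(-\sigma)^{-b}\,\mathbb E[\mathrm{He}_b(\zeta_j)\mid X=x].$$
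We have $\mathrm{He}_b(z)=\mathbb E(z+i\zeta')^b$ for an independent standard normal $\zeta'$, and $\mathbb E|\zeta_j+i\zeta'|^{2t}=2^tt!\le(2t)^t$. By Jensen's inequality, for $1\le b\le t$ the $L_{2t/b}$ norm of $(\partial_j^bp/p)(X)$ is at most $(\sqrt{2t}/\sigma)^b$.

By Faà di Bruno's formula, $\partial_j^t\sqrt p/\sqrt p$ is a sum of at most $t^t$ products $\prod_l(\partial_j^{b_l}p/p)$ with $\sum_lb_l=t$. The coefficients are bounded by $t^t$. Hölder's inequality gives
$$\|\partial_j^t\sqrt p\|_2\le|G|^{1/2}(2t^3/\sigma)^t .$$
If $|\xi|>1/h$, then some $|\xi_j|>1/(h\sqrt d)$. Plancherel's theorem now gives, for large $C_0$,
$$S_p(h)\le d\,|G|\,(2\sqrt d\,t^3h/\sigma)^{2t}\le d\,|G|e^{-t}.$$
Hence $S_f(h)\le2\|\Delta\|_2^2+2d|G|e^{-t}$.

Next fix $|u|\le h$ and let $E\equiv\{x:p(x+u)<\tfrac34p(x)\}$. On $E$ we have $p\le8\{\tfrac78p-p(\cdot+u)\}_+$. By convexity of the positive part,
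$$\int_Ep\le8|G|\;\mathbb P\Big(\frac{\phi_1(\zeta+u/\sigma)}{\phi_1(\zeta)}<\frac78\Big)\le8|G|e^{-c\sigma^2/h^2}\le8|G|e^{-t}.$$
Thus $\int_Ef\le16|G|e^{-t}+2\|\Delta\|_2^2$. If instead $x\notin E$ and $f(x+u)<f(x)/2$, then
$$\Big(\frac{\sqrt3}2-\frac1{\sqrt2}\Big)\sqrt{f(x)}\le\Delta(x)+\Delta(x+u).$$
Squaring and integrating completes the bound on $Z_f(h)$. ∎

**Proof of Lemma 2.2(ii).** We deconvolve and then restore positivity. This plan is due to Rousseau (2010) and Kruijer et al. (2010), and Scricciolo (2014) used a Fourier version of it. The point here is to smooth $\sqrt f$ first, which lets us bound the negative part by $A_f(h)$.

Choose a radial function $\psi:\mathbb R^d\to[0,1]$ that equals one on $|\xi|\le1$, vanishes on $|\xi|\ge2$, and has derivatives of order $k$ bounded by $C^{k+1}(k!)^2$ (a Gevrey cutoff). For $0<s\le1$ the function
$$s^{-2}\big(e^{s^2|\xi|^2/2}-1\big)\psi(\xi/4)$$
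satisfies bounds of the same form, uniformly in $s$, by Cauchy's estimates and Leibniz's rule. Let $K$ and $R$ be the inverse Fourier transforms of these two functions. Integrating by parts about $c|x|^{1/2}$ times shows that
$$|K(x)|+|R(x)|\le C\exp(-c|x|^{1/2}).$$
So $W\equiv|R|*|K|$ is bounded by $C$, and $\int_{|x|>r}W\le Ce^{-t}$ for some $r=Ct^2\ge1$.

Set $\ell\equiv h/r$ and $s\equiv\sigma/\ell$. By hypothesis $s^2r^d\le C/C_0^2$, which is small when $C_0$ is large. Write $K_\ell\equiv\ell^{-d}K(\cdot/\ell)$, and similarly for $R$ and $W$. Define
$$g\equiv K_\ell*\sqrt f,\qquad q\equiv g^2+s^2R_\ell*g^2 .$$
Then $\|g-\sqrt f\|_2^2\le S_f(h)$. The spectrum of $g^2$ lies in $|\xi|\le4/\ell$, where the multiplier defining $q$ equals $e^{\sigma^2|\xi|^2/2}$. Therefore $\phi_\sigma*q=g^2$.

By the Cauchy–Schwarz inequality $g^2\le C|K_\ell|*f$, so $|q-g^2|\le Cs^2W_\ell*f$. Let $\bar f(x)$ be the average of $f(x+u)$ over $|u|\le h$. Splitting the last convolution at radius $h$ gives
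$$|q-g^2|\le Cs^2r^d\bar f+\omega\le\tfrac14\bar f+\omega,\qquad\text{where }\omega\ge0,\quad\int\omega\le Ce^{-t}\int f .$$
Since $g^2\ge f/2-(g-\sqrt f)^2$, the negative part of $q$ satisfies
$$q_-\le\big(\tfrac14\bar f-\tfrac12f\big)_++(g-\sqrt f)^2+\omega .$$
The first term on the right is at most the average over $|u|\le h$ of
$$\tfrac14f(x+u)\,\mathbf 1\{f(x)<f(x+u)/2\},$$
so its integral is at most $Z_f(h)/4$. Hence $\int q_-\le A_f(h)+Ce^{-t}\int f$.

Take $G(dx)\equiv q_+(x)\,dx$. Then $\phi_\sigma*G=g^2+\phi_\sigma*q_-$, and
$$H(\phi_\sigma*G,f)\le\Big(\int q_-\Big)^{1/2}+\big\||g|-\sqrt f\big\|_2 .$$
This is the required bound. ∎

**Proof of Lemma 2.3.** Work with cubes of side $h$. Write $v_Q\equiv\mu_Q\wedge n^{-1}$ and $v\equiv V_n(h)$, and let $3Q$ and $5Q$ denote concentric dilates of $Q$. In (P) the hypothesis on $nv$ forces $h\to0$.

*Choice of cubes.* In (P), at least $ch^{-d}$ cubes have $\mu_Q\ge h^d/(2B)$. Each of them has $v_Q\ge cvh^d$, because $v\le h^{-d}(Bh^d\wedge n^{-1})$. We select these cubes.

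In (D), call $Q$ a peak if $\mu_{Q'}\le2\mu_Q$ for every cube $Q'\subset5Q$. Only polynomially many cubes meet $\mathbb B$, so for a large constant $C_2$ the cubes with $\mu_Q<n^{-C_2}$ carry total mass at most $2n^{-2}$. From any other cube, move repeatedly to a cube in its fivefold dilate that has more than twice its mass. This ends at a peak within $C\log n$ steps, and $v_Q$ does not decrease along the way. Each peak is reached from at most $(C\log n)^d$ cubes. We select the peaks so reached.

In both models we thin the selection greedily, in decreasing order of $v_Q$. This gives a finite nonrandom family $\mathcal Q$ whose dilates $5Q$ are disjoint, with
$$\sum_{Q\in\mathcal Q}v_Q\ge cv(\log n)^{-d}.$$
In (P), $\mathcal Q$ still has at least $ch^{-d}$ members.

*Conjugacy in (P).* This is the augmentation of Wolpert & Ickstadt (1998). Under the prior, the masses $w_Q\equiv\Gamma(3Q)$ are independent gamma variables. They are independent of $\sigma$, of the normalized restrictions $\Gamma_Q\equiv\Gamma|_{3Q}/w_Q$, and of $\Gamma$ outside $\bigcup_{\mathcal Q}3Q$. Given these, the likelihood is a polynomial in $(w_Q)$, with nonnegative coefficients and degree at most $\sum Y_i$, multiplied by $\exp(-\sum b_Qw_Q)$ for some $b_Q\ge0$.

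The conditional posterior is thus a mixture indexed by monomials. Given the monomial, the $w_Q$ are independent gamma variables with rates at least one, and with shapes $a_Q$ satisfying $\sum a_Q\le B+\sum Y_i$. The same argument for the single set $\mathcal X$ gives
$$\mathbb E[\Gamma(\mathcal X)\mid\mathcal D_n]\le B+\sum_iY_i .\tag{10}$$
We may therefore assume that $\sum Y_i\le2Bn$ and $\Gamma(\mathcal X)\le n^2$, outside an event of vanishing probability. Put $\tilde\theta\equiv\theta$ and $\tilde\rho\equiv\rho$.

*Conjugacy in (D).* Given the data, $\sigma$, and the latent kernel centers $s_1,\dots,s_n$, the mixing distribution is a Dirichlet process with parameter $\nu+\sum\delta_{s_i}$ (Lo, 1984). Multiply it by an independent gamma variable $T$ with shape $\nu(\mathcal X)+n$ and rate $n$. The product is a gamma random measure with rate $n$. Define $w_Q$ and $\Gamma_Q$ from this measure and condition as before. The $w_Q$ are then independent gamma variables with rate $n$ and some shapes $a_Q$.

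Put $\tilde\theta\equiv T\theta$ and $\tilde\rho\equiv H(\tilde\theta,\theta_0)$. Since $\mathbb E(T-1)^2\le C/n$, outside an event of vanishing probability we have $T\le2$ and
$$\tilde\rho^2\le2\rho^2+(\log n)/n.\tag{11}$$
In both models these exceptional events are removed by a union bound at the end. We do not condition on their complements.

*One cube.* Let $k_Q\equiv\phi_\sigma*\Gamma_Q$ and
$$D_Q(w)\equiv\int_Q\big(\sqrt{wk_Q}-\sqrt{\theta_0}\big)^2\wedge(\theta_0/B).$$
When $\sigma\le h/t$,
$$\sum_{\mathcal Q}\int_Q(\tilde\theta-w_Qk_Q)\le n^2\,\mathbb P(|\zeta|\ge t)\le n^{-2},$$
and so
$$\sum_{\mathcal Q}D_Q(w_Q)\le C\tilde\rho^2+2n^{-2}.\tag{12}$$

Set $\delta\equiv\{144B(1+a_Q)\}^{-1/2}$, and suppose $D_Q(w)\le\delta^2\mu_Q$. By Markov's inequality, $|\sqrt{wk_Q/\theta_0}-1|\le2\delta$ on a subset of $Q$ that carries at least three quarters of $\mu_Q$. Any two such subsets intersect. So the logarithms of all such $w$ lie in an interval of length $12\delta$.

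By Stirling's lower bound for the gamma function, the density of $\log w_Q$ is at most $\sqrt{a_Q/2\pi}$. With conditional probability at least $1/2$, therefore, $D_Q(w_Q)>\delta^2\mu_Q$. For a large constant $M$, this gives $D_Q(w_Q)\ge cv_Q$ whenever
$$a_Q\le M(1+n\mu_Q).\tag{13}$$

In (P) we have $\sum a_Q\le3Bn$, so at least half of the cubes in $\mathcal Q$ satisfy (13). We discard the others, which leaves $\sum v_Q\ge cv$.

In (D), suppose that (13) fails. By Chebyshev's inequality, $w_Q\ge a_Q/(2n)\ge M\mu_Q/2$ with conditional probability at least $1/2$. We also have $\int_{5Q}\tilde\theta\ge w_Q/2$, and $Q$ is a peak. On that event, therefore,
$$\int_{5Q}\big(\sqrt{\tilde\theta}-\sqrt{\theta_0}\big)^2\ge\tfrac12\int_{5Q}\tilde\theta-\int_{5Q}\theta_0\ge(M/8-2\cdot5^d)\mu_Q\ge v_Q .\tag{14}$$

*Summation.* By (12) and (14), there are conditionally independent events $E_Q$, each of probability at least $1/2$, such that
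$$C\tilde\rho^2+2n^{-2}\ge c\sum v_Q\mathbf 1_{E_Q}.$$
Here $\bar v\equiv\sum v_Q\ge cv(\log n)^{-d}\ge c(\log n)^2/n$. The sum on the right has mean at least $\bar v/2$ and variance at most $\bar v/n$. It is thus at least $\bar v/4$, except with probability at most $16/(n\bar v)\to0$. Together with (11), this proves the lemma. ∎
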